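\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Short Proof of the Product-Form Lower Bound\\ for Bit-Constrained Stochastic Optimization\\ via a Reduction to Quantizing the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer that receives only $B$ bits of each stochastic gradient pays for the lost precision in extra
rounds. \citet{kim2026} proved that, for $d$-dimensional quadratics with Gaussian gradient noise, an
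expected gap of $\eps^2$ requires $T\ge\sigma^2d^2/(4\eps^2\min\{2\ln2\cdot B,d\})$ rounds. That proof
bounds the Fisher information of the messages round by round and then invokes the van Trees inequality. We
give a shorter argument from first principles: an optimizer that converged too quickly would be an
impossibly good quantizer of its own gradient noise. The proof uses the additivity of variance, Jensen's
inequality and one integration by parts. It treats all rounds and both regimes of $B$ at once, and it never
differentiates the law of the messages. It gives the strictly stronger bound
$T\ge\sigma^2d/\big(4\eps^2(1-4^{-B/d})\big)$, on the same family and with no restriction on $\eps$
(Theorem~\ref{thm:product}).
\end{abstract}

\section{Introduction}
\label{sec:intro}

Low-precision gradients make each training step cheaper, but they can increase the number of steps.
\citet{kim2026} quantified this cost for the quadratics $f_\theta(x)=\frac12\|x-\theta\|^2$ with gradient
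noise $\Ncal(0,\sigma^2I_d)$ and $B$ bits per gradient. The main result of that paper, its Theorem~3, is the
following. Let $\eps^2\le\sigma^2d/(16\pi^2)$ and $\delta^2=4\pi^2\eps^2/d$. If an adaptive, public-coin
algorithm has expected gap at most $\eps^2$ after $T$ rounds for every $\theta\in[-\delta,\delta]^d$, then
\begin{equation}
  T\;\ge\;\frac{\sigma^2d^2}{4\eps^2\min\{2\ln2\cdot B,\;d\}}
  \;=\;\Omega\Big(\frac{\sigma^2d}{\eps^2}\max\Big\{1,\frac dB\Big\}\Big).
  \label{eq:kim}
\end{equation}

The known proof asks how much each message reveals about $\theta$ and adds up the answers. We ask instead
how much of the \emph{noise} is still unknown at the end, to someone who is told both $\theta$ and all the
messages. The noise has $Td$ Gaussian coordinates and the messages have $TB$ bits, so at least a fraction
$4^{-B/d}$ of its variance remains. The same is true of the noise summed over the rounds, because the rounds
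are still independent under this conditioning. On the other hand, the error $\hat x-\theta$ of an accurate
algorithm is a good predictor of the summed noise. Comparing these two facts proves~\eqref{eq:kim}.

\paragraph{Contributions and their provenance.} The ingredients are classical, and are credited in
Section~\ref{sec:related} and Remark~\ref{rem:credit}. The contribution is the short route through them.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
  \item \textbf{One estimate for the whole protocol} (Lemma~\ref{lem:base}). A bound on residual variance,
  proved in two displays, takes the place of the score formula for messages, the Fisher chain rule, the
  per-round centroid inequality and the Fisher data-processing inequality.
  \item \textbf{A self-contained proof at full strength} (Theorem~\ref{thm:product}). We
  obtain~\eqref{eq:kim} with the same oracle, cube and constant. No cited result is used in the proof.
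  \item \textbf{A sharper bound from the same argument.} The minimum in~\eqref{eq:kim} is replaced by the
  smaller quantity $d(1-4^{-B/d})$. The gain is largest near the crossover $2\ln2\cdot B=d$, where it is a
  factor of about $1.58$.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Bit-constrained optimization.} \citet{mayekar2020} study the precision needed by first-order
methods with almost surely bounded gradients. The Gaussian model used here, and the observation that the
queries can be eliminated, are taken from \citet{kim2026}. \citet{jiang2026} give a $B$-bit algorithm that
attains the order of~\eqref{eq:kim} on Kim's family.

\paragraph{The Fisher-information route (closest prior work).} \citet{barnes2020} bound the Fisher
information of a quantized sample, sum it by the chain rule, and apply the van Trees inequality
\citep{gill1995} with a cosine prior. \citet{barnes2021} obtain the constant that appears
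in~\eqref{eq:kim}. \citet[Appendix~D.6]{kim2026} shortens their single-sample step with the
Donsker--Varadhan formula. This combination is the simplest earlier proof of~\eqref{eq:kim} that we know,
and Section~\ref{sec:compare} compares it with ours.

\paragraph{Other converses for constrained estimation.} Related bounds, with other constants or with
logarithmic losses, come from strong data-processing inequalities
\citep{zhang2013,garg2014,braverman2016} and from reductions to testing on a hypercube
\citep{han2018,acharya2020}. For centralized algorithms, \citet{feldman2026} give short proofs that an
accurate estimate carries information about the sample beyond the parameter. That principle is also behind
the fingerprinting method \citep{bun2014}, and we use a second-moment form of it.

\paragraph{Rate--distortion theory and the CEO problem.} The quantity $4^{-B/d}$ is the Gaussian
distortion--rate function of \citet{shannon1948}; see \citet[Chapter~10]{cover2006}. Conditioning on the
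source and charging the bits to the observation noise is a standard step in converses for the Gaussian CEO
problem \citep{oohama1998}, where factors of the form $1-4^{-r}$ also appear. \citet{eswaran2018} treat
non-Gaussian sources through entropy-power inequalities. For Gaussian sources, \citet{wang2010} avoid such
inequalities by comparing the optimal estimator with a linear one, and our last step is a comparison of
that kind. The encoders in these works do not interact.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Conventions.} The integers $d,B,T$ and the reals $\sigma,\delta,\eps$ are positive. All sets and
maps are measurable, and norms are Euclidean. For a random vector $X$ we write $\Var(X)=\E\|X-\E X\|^2$.
Throughout, $Z_1,\dots,Z_T$ are independent $\Ncal(0,I_d)$ vectors, and
\[
  Z=(Z_1,\dots,Z_T)\in(\R^d)^T,\qquad S=Z_1+\dots+Z_T\in\R^d .
\]

\begin{definition}[$B$-bit Gaussian oracle, after \citealp{kim2026}]
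\label{def:oracle}
The objective is $f_\theta(x)=\frac12\|x-\theta\|^2$, with minimum value $f_\theta^\star=0$. A public coin
$U$ is drawn independently of $Z$, from a law that does not depend on $\theta$. In round $t=1,\dots,T$ the
query, the stochastic gradient and the message are
\[
  x_t=x_t(M_{1:t-1},U),\qquad g_t=x_t-\theta-\sigma Z_t,\qquad
  M_t=Q_t(g_t,x_t,M_{1:t-1},U)\in\{0,1\}^B .
\]
The output is $\hat x=\hat x(M_{1:T},U)\in\R^d$. An \emph{algorithm} is any choice of the maps $x_t$, $Q_t$
and $\hat x$.
\end{definition}

The sign of the noise is immaterial, by symmetry. Private coins are covered by including them in $U$.

\section{The Reduction}
\label{sec:reduction}

A \emph{rectangle} is a set $A_1\times\dots\times A_T$ with each $A_t\subseteq\R^d$. Call a map
$(\R^d)^T\to\R^d$ a \emph{rectangular quantizer} if it is constant on each cell of some partition of
$(\R^d)^T$ into at most $2^{TB}$ rectangles.

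\begin{lemma}[Algorithms are rectangular quantizers]
\label{lem:reduction}
Put $Y_t=\theta+\sigma Z_t$ and $Y=(Y_1,\dots,Y_T)$. For each value $u$ of the coin there is a rectangular
quantizer $F$, not depending on $\theta$, such that $\hat x=F(Y)$ when $U=u$.
\end{lemma}

\begin{proof}
Together with $u$, a string $m=(m_1,\dots,m_T)$ of messages determines the queries $x_1,\dots,x_T$ and the
output. Since $g_t=x_t-Y_t$, the algorithm produces $m$ exactly when
$Q_t(x_t-Y_t,x_t,m_{1:t-1},u)=m_t$ for every $t$. The $t$-th condition involves $Y_t$ alone. So each of the
$2^{TB}$ strings is produced on a rectangle, possibly empty.
\end{proof}

\section{The Base Lower Bound}
\label{sec:base}

\begin{lemma}[Quantizing the summed noise]
\label{lem:base}
Every rectangular quantizer $W$ satisfies
\[
  \E\|S-W(Z)\|^2\;\ge\;Td\cdot4^{-B/d}.
\]
\end{lemma}

\begin{proof}
Ignore cells of probability zero. Let $n=Td$, let $c_A=\E[Z\mid Z\in A]\in\R^n$ be the centroid of a cell
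$A$, and let $C$ be the centroid of the cell containing $Z$. Put $D=\frac1n\E\|Z-C\|^2$. This is positive,
because $C$ takes finitely many values.

Given $Z\in A$, the vector $W(Z)$ is constant, and $Z_1,\dots,Z_T$ are still independent because $A$ is a
rectangle. Hence
\begin{equation}
  \E\big[\|S-W(Z)\|^2\bigm|A\big]\;\ge\;\Var(S\mid A)\;=\;\sum_{t=1}^T\Var(Z_t\mid A)
  \;=\;\E\big[\|Z-c_A\|^2\bigm|A\big].
  \label{eq:add}
\end{equation}
Averaging over the cells gives $\E\|S-W(Z)\|^2\ge nD$.

Next, the exponent below has mean $\frac n2-\frac n2=0$, so Jensen's inequality gives
\begin{equation}
  1\;\le\;\E\exp\Big(\frac{\|Z\|^2}{2}-\frac{\|Z-C\|^2}{2D}\Big)
  \;=\;\sum_A\int_A\frac{e^{-\|z-c_A\|^2/(2D)}}{(2\pi)^{n/2}}\,dz\;\le\;2^{TB}D^{n/2},
  \label{eq:count}
\end{equation}
where the last step extends each integral to $\R^n$. Thus $D\ge2^{-2TB/n}=4^{-B/d}$.
\end{proof}

\section{The Product-Form Bound}
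\label{sec:product}

It remains to build a quantizer for $S$ out of the algorithm's error.

\begin{theorem}[Product-form lower bound, sharpened]
\label{thm:product}
For every $\delta>0$, every algorithm satisfies
\begin{equation}
  \sup_{\theta\in[-\delta,\delta]^d}\E_\theta\|\hat x-\theta\|^2
  \;\ge\;\frac{d}{T(1-4^{-B/d})/\sigma^2+\pi^2/\delta^2}.
  \label{eq:risk}
\end{equation}
In particular, if $\delta^2=4\pi^2\eps^2/d$ and $\E_\theta[f_\theta(\hat x)-f_\theta^\star]\le\eps^2$ for
all $\theta\in[-\delta,\delta]^d$, then\footnote{The convention $T\ge1$ loses nothing. With no rounds, the
expected gap at one of two opposite corners of the cube is at least $d\delta^2/2=2\pi^2\eps^2$.}
\begin{equation}
  T\;\ge\;\frac{\sigma^2d}{4\eps^2\,(1-4^{-B/d})}
  \;>\;\frac{\sigma^2d^2}{4\eps^2\min\{2\ln2\cdot B,\;d\}}.
  \label{eq:rounds}
\end{equation}
\end{theorem}

\begin{proof}
Draw $\theta$, independently of $(Z,U)$, from the density
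$\prod_j\frac1\delta\cos^2\frac{\pi\theta_j}{2\delta}$ on the cube. The supremum in~\eqref{eq:risk} is at
least the average risk, so it suffices to bound that average for each value of the coin. Fix one, and write
$\hat x=F(Y)$ as in Lemma~\ref{lem:reduction}. Let $\Delta=F(Y)-\theta$, which is bounded, and let
$R=\E\|\Delta\|^2$.

The pair $(\theta,Y)$ has density
$p(\theta,y)\propto\prod_j\cos^2\frac{\pi\theta_j}{2\delta}\cdot\prod_te^{-\|y_t-\theta\|^2/(2\sigma^2)}$.
Put
\[
  G=\nabla_\theta\ln p(\theta,Y)=\frac S\sigma-h(\theta),
  \qquad\text{where}\quad h_j(\theta)=\frac\pi\delta\tan\frac{\pi\theta_j}{2\delta}.
\]
Then
\begin{equation}
  \E\|G\|^2=\frac{Td}{\sigma^2}+\frac{\pi^2d}{\delta^2}
  \qquad\text{and}\qquad
  \E\langle\Delta,G\rangle=d .
  \label{eq:moments}
\end{equation}
The first identity holds because $S$ is centered and independent of $\theta$, and
$\E\tan^2\frac{\pi\theta_j}{2\delta}=\frac1\delta\int_{-\delta}^\delta\sin^2\frac{\pi s}{2\delta}\,ds=1$.
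For the second, $p$ vanishes at $\theta_j=\pm\delta$, so integration by parts gives
$\int_{-\delta}^{\delta}(F_j(y)-\theta_j)\,\partial_{\theta_j}p\,d\theta_j=\int_{-\delta}^{\delta}p\,d\theta_j$.
Since $\Delta_jG_j$ is integrable, we may integrate over the other variables to get $\E[\Delta_jG_j]=1$. In
particular $R>0$.

Now write
\[
  G-\frac dR\,\Delta=\frac{S-W}{\sigma},
  \qquad\text{where}\quad W=\sigma h(\theta)+\frac{\sigma d}{R}\big(F(Y)-\theta\big).
\]
For fixed $\theta$, the vector $W$ is a rectangular quantizer as a function of $Z$, because the substitution
$Y_t=\theta+\sigma Z_t$ preserves rectangles. Apply Lemma~\ref{lem:base} conditionally on $\theta$, and
expand the square using~\eqref{eq:moments}:
\begin{equation}
  \frac{Td}{\sigma^2}\,4^{-B/d}\;\le\;\E\Big\|G-\frac dR\,\Delta\Big\|^2
  \;=\;\frac{Td}{\sigma^2}+\frac{\pi^2d}{\delta^2}-\frac{d^2}{R}.
  \label{eq:square}
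\end{equation}
Solving for $R$ proves~\eqref{eq:risk}.

Under the hypotheses of~\eqref{eq:rounds}, the left side of~\eqref{eq:risk} is at most $2\eps^2$, and
$\pi^2/\delta^2=d/(4\eps^2)$. Therefore $T(1-4^{-B/d})/\sigma^2\ge d/(4\eps^2)$. The strict inequality
in~\eqref{eq:rounds} is $1-e^{-s}<\min\{s,1\}$ at $s=2\ln2\cdot B/d$.
\end{proof}

\begin{remark}[What is borrowed]
\label{rem:credit}
Lemma~\ref{lem:reduction} combines Kim's elimination of the queries with the rectangle property of
communication protocols \citep{kushilevitz1997}. Display~\eqref{eq:count} is Shannon's Gaussian converse,
written for a finite codebook. The cosine prior is the classical one, used by \citet{barnes2020} and
\citet{kim2026}. The identity $\E\langle\Delta,G\rangle=d$ is the one that underlies the van Trees
inequality \citep{gill1995}: with $0$ on its left side, \eqref{eq:square} would be that inequality for
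uncompressed data. What we add is the observation that the square normally discarded there is a quantization
error for $S$, and that~\eqref{eq:add} reduces it to a single application of Shannon's bound.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the earlier proof}
\label{sec:compare}

Both proofs eliminate the queries and use the cosine prior. The other steps compare as follows, with the
numbering of \citet{kim2026} on the left.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.55\textwidth}p{0.37\textwidth}}
\hline
\textbf{Fisher-information route} & \textbf{This paper}\\
\hline
Differentiate the law of the messages and identify its score with a conditional mean (Lemma~7)
  & Not needed\\
Split the score into martingale increments to add Fisher information over rounds (Lemma~2)
  & Variances add on a rectangle, \eqref{eq:add}\\
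In each round, bound centroids by mutual information using Donsker--Varadhan, then pass to entropy and to
$B$ (Lemmas~6 and~7)
  & Jensen's inequality, once, \eqref{eq:count}\\
Treat large $B$ separately by Fisher data processing (Lemma~2)
  & Not needed\\
Check regularity of the message model and import the multivariate van Trees inequality (Theorem~3)
  & Integrate an explicit density by parts and expand a square, \eqref{eq:moments}--\eqref{eq:square}\\
\hline
\end{tabular}
\end{center}

The two routes study complementary parts of $\Var(S)=Td$. At fixed $\theta$, the part explained by the
messages is $\sigma^2$ times their Fisher trace, and Lemma~\ref{lem:base} bounds the unexplained part. The
unexplained part is easier to handle because it is additive within each cell, whatever the order in which the
messages were sent. For the same reason, \eqref{eq:risk} holds with the same proof for any blackboard
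protocol in which $T$ parties, the $t$-th holding $Y_t$, write at most $TB$ bits in total. Once its coins
are fixed, such a protocol also computes a rectangular quantizer.

\subsection{Limitations}

\paragraph{(L1) Scope.} We reprove the main lower bound of \citet{kim2026}. The achievability and tracking
results of that paper are separate statements and are not treated here.

\paragraph{(L2) The encoder does not store raw gradients.} As in Kim's theorem, the encoder sees past
messages but not past gradients. This is what makes the cells rectangles, and the product form fails without
it. An encoder with memory could average $\lceil\sigma^2d/\eps^2\rceil$ of the $Y_t$, project the average
onto the cube, and send it with four bits per coordinate in $\lceil4d/B\rceil$ further rounds. Its
root-mean-square error would be at most $\eps+\delta\sqrt d/16=(1+\pi/8)\eps<\sqrt2\,\eps$, so the two costs
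would add. Kim's argument for correlated noise (Corollary~2 there) passes through encoders with memory, and
we make no claim about that extension.

\subsection{Open directions}

Display~\eqref{eq:count} uses only the number of cells and ignores their shape. We have not determined the
best constant in~\eqref{eq:rounds} for given $d$ and $B$. Any better lower bound on $D$ for partitions into
rectangles could be substituted for $4^{-B/d}$ in~\eqref{eq:square}, with no other change to the proof.

\end{document}
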